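# How Negative Must Information Atoms Be?

Claude

*Autonomous unpublished manuscript*

## The Worst-Case Price of the Source Chain Rule Is Θ(n log n) Bits

**Abstract.** A partial information decomposition (PID) satisfies the source chain rule if conditioning on some sources merely discards the atoms they provide and regroups the others. Gutknecht showed that, from three sources on, such a PID must have negative atoms. We ask how much negative information the rule requires. For the three measures that he showed to satisfy it, the negative atoms can be arbitrarily large. This turns out to be avoidable. For finite alphabets and $n$ sources, we construct a PID that obeys the rule exactly and whose negative atoms total at most $n\log_2 n+1$ bits, whatever the distribution and however large the alphabets. For three sources the total stays below $4.71$ bits. Our main result is that this order is optimal: for $n\ge3$, every PID that obeys the rule has negative atoms totaling $\Omega(n\log n)$ bits on some distribution with at most $n$ sources. The lower bound assumes only the consistency equations and the rule, and it uses alphabets that grow with $n$.

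**Keywords:** partial information decomposition; source chain rule; local positivity; negative atoms; secret sharing

## 1 Introduction

A partial information decomposition (PID) divides the information that $n$ sources have about a target into atoms [2]. There is one atom for each access structure, and the atoms accessible from a collection of sources add up to its mutual information with the target [3]. These equations leave most atoms free, so further principles are needed. One of the oldest is *local positivity*, which forbids negative atoms. A series of no-go theorems shows that it conflicts with other natural principles [4, 5, 6]; see [7] for a survey.

Gutknecht [1] recently introduced a principle about conditioning, the *source chain rule*. It says that the PID computed after some sources have been observed can be read off, on average, from the original PID. He verified it for the shared-exclusion redundancy $I_\cap^{\rm sx}$ [8], the specificity–ambiguity measure $R_{\min}$ [5] and the common-information redundancy $I_\cap^\wedge$ [9]. He also proved that it excludes local positivity for $n\ge3$, using a distribution on which the two requirements miss each other by $0.123$ bits.

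That theorem leaves open whether the negative atoms are a small correction or a large part of the decomposition. Call the absolute sum of the negative atoms the *negativity*. Let the *price* $\nu_n$ be the least worst-case negativity that the rule permits, over distributions with finite alphabets and at most $n$ sources. One would expect the price to be infinite already for $n=3$, because independent copies of a counterexample multiply all its mutual informations. This is what happens for the target chain rule in its symmetric form, and the three measures above all have unbounded negativity (Section 5).

The price of the source chain rule is nevertheless finite, and we determine its order. There is an absolute constant $\gamma>0$ such that
$$\gamma\, n\log n\;\le\;\nu_n\;\le\; n\log n+1\qquad\text{for all } n\ge3 .$$
The upper bound comes from an explicit redundancy measure (Theorem 3.4). It rests on the fact that an additional observation can rarely make the true target value much less likely, regardless of how much information is present. The lower bound is our main result (Theorem 4.4). It applies to every PID that obeys the rule, with no assumption of symmetry, continuity or pointwise form. It strengthens the no-go theorem of [1] from a constant gap to the optimal order of growth.

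Several ingredients come from earlier work. Our measure is a difference of two minima, like that of Finn and Lizier [5], but we apply the minima to the Jordan decomposition of a set function, as developed by Aumann and Shapley [10]. Rauh [11] proposed secret sharing schemes as test cases for PID. Our counterexamples use the standard additive scheme [12]. Lemma 4.1 uses the idea of describing a neighborhood by a small random sample, familiar from Sapozhenko's container method [13].

Section 2 fixes the setting. Section 3 constructs the PID with bounded negativity, and Section 4 proves the lower bound. Section 5 makes the comparison with other measures and with the target chain rule, and Section 6 discusses what the bound offers and what it leaves open.

## 2 Background

All random variables have finite alphabets, and logarithms are binary. The sources are $S_1,\dots,S_n$ and the target is $T$. For a collection $\mathbf a\subseteq[n]$ we write $S_{\mathbf a}=(S_i)_{i\in\mathbf a}$ and $I(\mathbf a;T)=I(S_{\mathbf a};T)$.

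### 2.1 Partial information decomposition

Let $\mathcal B_n$ be the set of *parthood distributions*, the nondecreasing functions $f$ from subsets of $[n]$ to $\{0,1\}$ with $f(\emptyset)=0$ and $f([n])=1$.

**Definition 2.1 (PID).** A *PID* assigns to every joint distribution of any number $n$ of sources and a target real numbers $\Pi(f;T)$, $f\in\mathcal B_n$, that satisfy the *consistency equations*
$$\sum_{f:\,f(\mathbf a)=1}\Pi(f;T)=I(\mathbf a;T)\qquad(\mathbf a\subseteq[n]).$$
Its *redundancy* $I_\cap(\mathbf a_1,\dots,\mathbf a_m;T)$ is the sum of the atoms with $f(\mathbf a_1)=\dots=f(\mathbf a_m)=1$.

The atoms are recovered from the redundancies by Möbius inversion, a linear map that depends only on $n$ [2].

### 2.2 The source chain rule

**Definition 2.2 (Source chain rule [1]).** A PID satisfies the *source chain rule* (**SCR**) if, for every distribution, every *context* $\mathbf c\subseteq[n]$ and all nonempty $\mathbf a_1,\dots,\mathbf a_m\subseteq[n]\setminus\mathbf c$,
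$$I_\cap(\mathbf a_1\cup\mathbf c,\dots,\mathbf a_m\cup\mathbf c;T)=I(\mathbf c;T)+\sum_z p(z)\,I_\cap^{\,p(\cdot\mid S_{\mathbf c}=z)}(\mathbf a_1,\dots,\mathbf a_m;T).$$
The superscript denotes the PID of the remaining sources under the conditional distribution.

If $f(\mathbf c)=0$, then $f_{\mathbf c}(\mathbf a):=f(\mathbf a\cup\mathbf c)$ is a parthood distribution of the remaining sources. By [1, Section 3], SCR is equivalent to the identities
$$\sum_{f:\ f(\mathbf c)=0,\ f_{\mathbf c}=g}\Pi(f;T)=\sum_z p(z)\,\Pi^{\,p(\cdot\mid S_{\mathbf c}=z)}(g;T)\tag{1}$$
for all contexts $\mathbf c$ and all parthood distributions $g$ of the remaining sources.

### 2.3 Negativity

**Definition 2.3 (Negativity and price).** The *negativity* of a PID on a distribution is
$$N:=\sum_{f}\max\{-\Pi(f;T),0\}.$$
The *price* $\nu_n$ is the infimum, over all PIDs that satisfy SCR, of the supremum of $N$ over all distributions with at most $n$ sources.

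For a function $\Psi$ on $\mathcal B_n$, put $\langle\Psi\rangle:=\sum_f\Psi(f)\Pi(f;T)$. The consistency equations read $\langle f(\mathbf a)\rangle=I(\mathbf a;T)$. Lower bounds on the negativity come from the inequality
$$\langle\Psi\rangle\ge-N\max_f\Psi(f)\qquad\text{whenever }\Psi\ge0.\tag{2}$$

**Example 2.4 (Three sources).** In the counterexample of [1], $S_3$ and $T$ are independent fair bits, $S_1=\max(S_3,T)$ and $S_2=\min(S_3,T)$. The co-information $I(S_1;T)+I(S_2;T)-I(S_1,S_2;T)$ is $0.1225\ldots$ bits.

Suppose that a PID satisfies SCR and has negativity at most $\nu$ for up to three sources. Given $S_3$, one of the other sources is constant. The conditional redundancy is minus the unique information of that source, so SCR gives $I_\cap(\{1,3\},\{2,3\};T)\le\nu$. The function
$$\Psi(f)=f(\{1,2\})+f(\{1,3\})f(\{2,3\})-f(\{1\})-f(\{2\})$$
takes values in $[0,2]$, so (2) gives $-2\nu\le\nu-0.12$. Hence $\nu_n\ge\nu_3\ge0.04$ for all $n\ge3$.

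## 3 A PID with bounded negativity

### 3.1 Splitting pointwise information

Fix a realization $(s,t)$ of positive probability, and let
$$\iota(\mathbf a):=\log\frac{p(t\mid s_{\mathbf a})}{p(t)}$$
be the pointwise mutual information. If $\iota$ were nondecreasing in $\mathbf a$, its level sets would yield nonnegative atoms. We therefore measure how far it can fall as sources are added.

**Definition 3.1 (Descent).** The *descent* from $\mathbf a$ is
$$D(\mathbf a):=\max\ \sum_{j=1}^{r}\max\{\iota(\mathbf a_{j-1})-\iota(\mathbf a_j),\,0\},$$
where the outer maximum is over all chains $\mathbf a=\mathbf a_0\subsetneq\dots\subsetneq\mathbf a_r\subseteq[n]$ with $r\ge0$. We set
$$\iota^-(\mathbf a):=D(\emptyset)-D(\mathbf a),\qquad \iota^+(\mathbf a):=\iota(\mathbf a)+\iota^-(\mathbf a).$$

For $\mathbf a\subsetneq\mathbf b$, placing $\mathbf a$ in front of an optimal chain for $\mathbf b$ gives
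$$D(\mathbf a)\ge D(\mathbf b)+\max\{\iota(\mathbf a)-\iota(\mathbf b),0\}.$$
Thus $\iota^+$ and $\iota^-$ are nondecreasing, and both vanish at $\emptyset$. This is a Jordan decomposition of $\iota$. It matters for the chain rule that $D(\mathbf a)$ involves only supersets of $\mathbf a$.

**Definition 3.2 (Jordan redundancy).** With the expectation taken over realizations,
$$I_\cap^{\rm J}(\mathbf a_1,\dots,\mathbf a_m;T):=\mathbb E\Big[\min_j\iota^+(\mathbf a_j)-\min_j\iota^-(\mathbf a_j)\Big].$$

**Proposition 3.3.** *$I_\cap^{\rm J}$ is the redundancy of a PID that satisfies SCR and has negativity at most $\mathbb E\,D(\emptyset)$.*

*Proof.* Let $v$ be $\iota^+$ or $\iota^-$. For $0\le\theta<v([n])$, the indicator of $\{\mathbf a:v(\mathbf a)>\theta\}$ lies in $\mathcal B_n$. Let $\pi_v(f)\ge0$ be the Lebesgue measure of the set of $\theta$ for which this indicator equals $f$. The sum of $\pi_v(f)$ over all $f$ with $f(\mathbf a_1)=\dots=f(\mathbf a_m)=1$ is $\min_jv(\mathbf a_j)$.

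The atoms
$$\Pi(f;T):=\mathbb E[\pi_{\iota^+}(f)-\pi_{\iota^-}(f)]$$
therefore have redundancy $I_\cap^{\rm J}$. For a single collection this equals $\mathbb E\,\iota(\mathbf a)=I(\mathbf a;T)$, so they form a PID. Its negativity is at most $\mathbb E\sum_f\pi_{\iota^-}(f)=\mathbb E\,\iota^-([n])=\mathbb E\,D(\emptyset)$.

Now fix a context $\mathbf c$, and mark with a tilde the quantities of the remaining sources under $p(\cdot\mid s_{\mathbf c})$. Then $\tilde\iota(\mathbf a)=\iota(\mathbf a\cup\mathbf c)-\iota(\mathbf c)$. It follows that $\tilde D(\mathbf a)=D(\mathbf a\cup\mathbf c)$, and hence that $\tilde\iota^\pm(\mathbf a)=\iota^\pm(\mathbf a\cup\mathbf c)-\iota^\pm(\mathbf c)$. Consequently,
$$\min_j\iota^+(\mathbf a_j\cup\mathbf c)-\min_j\iota^-(\mathbf a_j\cup\mathbf c)=\iota(\mathbf c)+\min_j\tilde\iota^+(\mathbf a_j)-\min_j\tilde\iota^-(\mathbf a_j).$$
Taking expectations gives SCR. ∎

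### 3.2 The bound

Let $\phi_n$ be the number of ordered partitions of $[n]$. We have $\phi_3=13$ and $\phi_n\le n^n$.

**Theorem 3.4 (Bounded negativity).** *On every distribution with $n$ sources, the PID induced by $I_\cap^{\rm J}$ has negativity at most*
$$\log(2\phi_n)\le n\log n+1 .$$
*For three sources the bound is $\log 26<4.71$ bits.*

*Proof.* For a chain $\sigma=(\mathbf a_1\subsetneq\mathbf b_1\subsetneq\dots\subsetneq\mathbf a_r\subsetneq\mathbf b_r)$ with an even number of members, possibly zero, put
$$P_\sigma:=\prod_{j=1}^r\frac{p(t\mid s_{\mathbf a_j})}{p(t\mid s_{\mathbf b_j})}.$$
Take a chain that attains $D(\emptyset)$, and keep only the endpoints of each maximal run of steps on which $\iota$ strictly decreases. This gives a $\sigma$ with $P_\sigma=2^{D(\emptyset)}$. Hence $2^{D(\emptyset)}\le\sum_\sigma P_\sigma$.

We claim that $\mathbb E\,P_\sigma\le1$ for each fixed $\sigma$. By Bayes' rule, the last factor equals
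$$\frac{p(s_{\mathbf b_r}\mid s_{\mathbf a_r})}{p(s_{\mathbf b_r}\mid s_{\mathbf a_r},t)}.$$
Its conditional expectation given $(s_{\mathbf a_r},t)$ is a sum of probabilities $p(s_{\mathbf b_r}\mid s_{\mathbf a_r})$ over distinct values $s_{\mathbf b_r}$, so it is at most one. All earlier factors are functions of $(s_{\mathbf a_r},t)$. The claim follows by induction on $r$.

Chains of nonempty proper subsets of $[n]$, including the empty chain, correspond to ordered partitions. Each can be extended by $\emptyset$, by $[n]$, by both or by neither, and two of these four chains have an even number of members. There are thus $2\phi_n$ chains $\sigma$. Jensen's inequality gives
$$\mathbb E\,D(\emptyset)\le\log\mathbb E\,2^{D(\emptyset)}\le\log(2\phi_n),$$
and Proposition 3.3 completes the proof. ∎

**Remark 3.5 (Small targets).** Proposition 3.3 holds, with the same proof, if $\iota(\mathbf a)$ is replaced by $H(T)-H(T\mid S_{\mathbf a}=s_{\mathbf a})$. A chain has at most $(n+1)/2$ decreasing runs, and if $T$ takes $q$ values, each run loses at most $\log q$. This gives a second PID that satisfies SCR, with negativity at most $\frac{n+1}2\log q$. A lower bound of order $n\log n$ therefore needs target alphabets that grow with $n$.

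## 4 A matching lower bound

We have to force about $\log n$ bits of negativity at each of about $n$ collection sizes. Before giving the details, we describe what happens at one size $\ell$.

The collections of size $\ell$ are divided into two families, $A$ and $C$. A secret of $\log k$ bits is almost known to every member of $A$. A context in $C$ does not know the secret, but it can name many further sources, any one of which would leave it completely ignorant. The enlarged collections contain members of $A$, whose reports happen to conflict there. Conditioning on the contexts calls for about $\log k$ bits of atoms that the enlarged collections cannot access. By monotonicity, such atoms must also be inaccessible from many members of $A$. But those members lack only two bits.

A difficulty is that the conditional PIDs could absorb this conflict in negative atoms that cancel on averaging. To prevent this, we add auxiliary secrets whose unconditional PIDs expose those atoms.

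Throughout this section $n$ is sufficiently large, and
$$k:=\lfloor n^{1/8}\rfloor,\qquad \rho:=\frac1{k(k^2-k+1)}\ge n^{-3/8}.$$
Let $\mathcal L$ be the set of multiples of $3$ in $[n/2,3n/4]$. We call its elements *levels*. Let $\Lambda_j$ be the family of collections of size $j$, and let $\mu_j(f)$ be the average of $f$ over $\Lambda_j$, which is nondecreasing in $j$. For a level $\ell$, put $m:=n-\ell\ge n/4$ and $Q:=|\Lambda_\ell|$. Then $|\Lambda_{\ell+1}|$ and $|\Lambda_{\ell+2}|$ are at most $Q$. All asymptotic estimates are uniform in $\ell$.

### 4.1 An inequality for parthood distributions

Fix a level $\ell$, and write $\mathbf c+j$ for $\mathbf c\cup\{j\}$ and $\mathbf b-i$ for $\mathbf b\setminus\{i\}$. For $\mathbf c\in\Lambda_\ell$, let $U_1f(\mathbf c)$ and $U_2f(\mathbf c)$ be the averages of $f$ over the supersets of $\mathbf c$ in $\Lambda_{\ell+1}$ and $\Lambda_{\ell+2}$. Thus $f\le U_1f\le U_2f$.

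Call $J\subseteq[n]\setminus\mathbf c$ *large* if $|J|\ge\rho m/2$. This implies $|J|\ge\sqrt n$. Define
$$d_{\mathbf c,J}(f):=U_1f(\mathbf c)-\frac1{|J|}\sum_{j\in J}f(\mathbf c+j)$$
for large $J$, and $d_{\mathbf c,J}:=0$ otherwise. The *deficit* $\Delta_{\mathbf c}(f):=\max_Jd_{\mathbf c,J}(f)$ measures how much worse than average a large set of sources can be at unlocking $f$. It satisfies
$$0\le\Delta_{\mathbf c}(f)\le U_1f(\mathbf c)-f(\mathbf c).\tag{3}$$

**Lemma 4.1.** *There is a partition $\Lambda_\ell=A\sqcup C$ with $|C|\ge Q/2$ such that $\frac1Q\sum_{\mathbf c\in C}\Delta_{\mathbf c}\le\Gamma$ on $\mathcal B_n$, where*
$$\Gamma(f):=\frac{16}Q\sum_{\mathbf a\in A}\big(U_2f(\mathbf a)-f(\mathbf a)\big)+3(\mu_{\ell+2}-\mu_{\ell+1})+2n^{-1/4}(\mu_{\ell+1}-\mu_\ell)+n^{-3/2}.$$

*Proof.* We first choose the partition. For $F\subseteq\Lambda_{\ell+1}$ and $F'\subseteq\Lambda_{\ell+2}$, let $R=R(F,F')$ consist of the members of $\Lambda_\ell$ that are contained both in a member of $F$ and in a member of $F'$. Assign each member of $\Lambda_\ell$ to $A$ or $C$ by an independent fair coin. The sum
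$$\sum_{F,F'}n^{-2(|F|+|F'|)}\,(3/2)^{|R\cap C|}\,(1/2)^{|R\cap A|}$$
has expectation $(1+n^{-2})^{|\Lambda_{\ell+1}|+|\Lambda_{\ell+2}|}\le e^{2Q/n^2}$. It is at most $4e^{2Q/n^2}$ with probability at least $3/4$, and $|C|\ge Q/2$ with probability at least $1/2$. Fix a partition with both properties.

Each term is bounded by the sum. Taking logarithms, and using $\log(3/2)\ge1/2$ and $Q\ge2n^2$, we obtain for all $F$ and $F'$
$$|R\cap C|\le2|R\cap A|+4(|F|+|F'|)\log n+8Q/n^2.\tag{4}$$

Now fix $f$ and put $\tau:=\mu_{\ell+2}-\mu_{\ell+1}$. Let $G$ consist of the $\mathbf u\in\Lambda_\ell$ such that $U_1f(\mathbf u)\ge1/2$ and $f(\mathbf u+j)=0$ for at least $n^{1/4}$ sources $j\notin\mathbf u$. Let $F_0$ consist of the $\mathbf b\in\Lambda_{\ell+1}$ that have $f(\mathbf b)=0$ and contain a member of $G$. By monotonicity, $f$ equals one on at least half of the supersets of such a $\mathbf b$ in $\Lambda_{\ell+2}$. Hence $|F_0|\le2\tau Q$.

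Form $F$ by keeping each member of $F_0$ with probability $n^{-1/4}$. Form $F'$ by keeping each member of $\Lambda_{\ell+2}$ on which $f=1$ with probability $1/\binom m2$. All these choices are independent. A member of $G$ then lies in $R$ with probability at least $(1-e^{-1})(1-e^{-1/2})>1/8$. An arbitrary $\mathbf a\in\Lambda_\ell$ lies in $R$ with probability at most $U_2f(\mathbf a)-f(\mathbf a)$: the probability is zero if $f(\mathbf a)=1$, and otherwise the union bound over $F'$ applies. Taking expectations in (4) gives
$$\frac{|G\cap C|}{8}\le2\sum_{\mathbf a\in A}\big(U_2f(\mathbf a)-f(\mathbf a)\big)+4\Big(2\tau Qn^{-1/4}+Q\big/\tbinom m2\Big)\log n+\frac{8Q}{n^2}.$$
For large $n$ this implies
$$\frac{|G\cap C|}{Q}\le\frac{16}Q\sum_{\mathbf a\in A}\big(U_2f(\mathbf a)-f(\mathbf a)\big)+\tau+n^{-3/2}.\tag{5}$$

Finally, we show that every $\mathbf c\in\Lambda_\ell$ satisfies
$$\Delta_{\mathbf c}(f)\le\mathbf 1_G(\mathbf c)+2(U_2f-U_1f)(\mathbf c)+2n^{-1/4}(U_1f-f)(\mathbf c).\tag{6}$$
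This follows from (3) if $\mathbf c\in G$ or $f(\mathbf c)=1$. Otherwise put $u:=U_1f(\mathbf c)$.

If $u\ge1/2$, then $f(\mathbf c+j)=0$ for fewer than $n^{1/4}$ sources $j\notin\mathbf c$. Large sets have at least $\sqrt n$ elements, so $\Delta_{\mathbf c}\le n^{-1/4}\le2n^{-1/4}u$.

If $u<1/2$, choose distinct $j,j'\notin\mathbf c$ uniformly at random. Then
$$(U_2f-U_1f)(\mathbf c)\ge\Pr[f(\mathbf c+j)=0,\ f(\mathbf c+j')=1]\ge u(1-u)\ge\Delta_{\mathbf c}/2 .$$

This proves (6). Sum it over $C$, extend the last two sums to all of $\Lambda_\ell$, and insert (5). ∎

### 4.2 A family of counterexamples

We specify the sources by *attaching* a random variable $Y_{\mathbf e}$ to each of certain nonempty collections $\mathbf e$. To do so, encode $Y_{\mathbf e}$ in a finite cyclic group and write it as a sum of uniformly random shares, one for each $i\in\mathbf e$, using fresh randomness for every $\mathbf e$ [12]. The source $S_i$ is the tuple of all its shares. An incomplete set of shares is independent noise. Hence $S_{\mathbf a}$ determines the $Y_{\mathbf e}$ with $\mathbf e\subseteq\mathbf a$, and given these, it is independent of all variables defined before the sharing.

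The following construction is carried out independently for each level $\ell$, with the partition $A\sqcup C$ of Lemma 4.1.

**Labelings.** Call the residues $1,\dots,k-1$ in $\mathbb Z_{k^2}$ *heavy* and the others *light*. Define $\kappa:\mathbb Z_{k^2}\to\mathbb Z_k$ by $\kappa(\lambda)=\lambda$ for heavy $\lambda$ and $\kappa(\lambda)=0$ for light $\lambda$.

A *random labeling* $\omega=(\lambda_0,\dots,\lambda_n)$ has independent entries in $\mathbb Z_{k^2}$. The entry $\lambda_0$ is uniform. For $i\ge1$, the entry $\lambda_i$ takes each heavy value with probability $1/k$ and each light value with probability $\rho$, so that $\kappa(\lambda_i)$ is uniform on $\mathbb Z_k$. Put
$$\chi_\omega(\mathbf u):=\lambda_0-\sum_{i\in\mathbf u}\lambda_i,\qquad Z(\omega):=\{\mathbf b\in\Lambda_{\ell+1}:\chi_\omega(\mathbf b)=0\}.$$
For each $\mathbf u$, the value $\chi_\omega(\mathbf u)$ is uniform and independent of $(\lambda_1,\dots,\lambda_n)$. It is light with probability $\alpha:=1-(k-1)/k^2$.

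The *trace* of a family $Z\subseteq\Lambda_{\ell+1}$ at $\mathbf c\in\Lambda_\ell$ is
$$Z|\mathbf c:=\{j\notin\mathbf c:\mathbf c+j\in Z\}.$$
In particular, $Z(\omega)|\mathbf c=\{j\notin\mathbf c:\lambda_j=\chi_\omega(\mathbf c)\}$. This gives the following fact.

(∗) *Given that $\chi_\omega(\mathbf c)$ is light, the trace $Z(\omega)|\mathbf c$ contains each $j\notin\mathbf c$ independently with probability $\rho$.*

**Secrets.** Let $M$ be a large integer, to be fixed below. The *secrets* are independent uniform elements of $\mathbb Z_k$, namely $V_1,\dots,V_M$ and one element $W_Z$ for every family $Z\subseteq\Lambda_{\ell+1}$. Let $\omega_1,\dots,\omega_M$ be random labelings, independent of each other and of the secrets. Each secret has a *blind family*. It is the random family $Z(\omega_r)$ for $V_r$, and the fixed family $Z$ for $W_Z$.

We attach the following data.

- To each $\mathbf a\in A$: the values $V_r+\kappa(\chi_{\omega_r}(\mathbf a))$ for $r=1,\dots,M$.
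- To each $\mathbf c\in C$: the trace at $\mathbf c$ of every blind family, and the difference of any two secrets whose traces at $\mathbf c$ agree.
- To each $\mathbf b\in\Lambda_{\ell+1}$: the names and values of the secrets whose blind family does not contain $\mathbf b$.
- To each member of $\Lambda_{\ell+2}$: all secrets of the level.

**Lemma 4.2 (What the collections know).** *For $\mathbf a\in A$ and $\mathbf b\in\Lambda_{\ell+1}$,*
$$H(V_r\mid S_{\mathbf a})\le2,\qquad H(V_r\mid S_{\mathbf b})\le1,\qquad H(W_Z\mid S_{\mathbf b})=\mathbf 1_Z(\mathbf b)\log k .$$

*Proof.* The first entropy is at most $H(\kappa(\chi_{\omega_r}(\mathbf a)))\le1+(\log k)/k$, because $\chi_{\omega_r}(\mathbf a)$ is heavy with probability below $1/k$. The second is at most $k^{-2}\log k$, because $\mathbf b$ receives $V_r$ unless $\chi_{\omega_r}(\mathbf b)=0$. The third vanishes if $\mathbf b\notin Z$.

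It remains to treat $\mathbf b\in Z$. The other levels are independent and can be ignored, so $\mathbf b$ sees only the data attached to itself and to the collections $\mathbf b-i$. Call a secret *hidden* if its blind family contains $\mathbf b$. Let $O$ comprise all visible data except the differences. It splits into one part for each secret, which reveals whether that secret is hidden. The pairs formed by a secret and its part are mutually independent.

For a hidden $W_Z$, the part is constant. For $V_r$, condition on $\chi_{\omega_r}(\mathbf b)=0$. This leaves the joint law of $V_r$ and the entries $\lambda_1,\dots,\lambda_n$ of $\omega_r$ unchanged, and it gives $\chi_{\omega_r}(\mathbf b-i)=\lambda_i$. The members of $A$ then supply the values $V_r+\kappa(\lambda_i)$ for those $i\in\mathbf b$ with $\mathbf b-i\in A$. These labels $\lambda_i$ occur nowhere else in the part, since the trace at $\mathbf b-i'\in C$ depends only on $\lambda_{i'}$ and on the labels of sources outside $\mathbf b$. As the $\kappa(\lambda_i)$ are independent and uniform, the part is independent of $V_r$.

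Given $O$, the hidden secrets are therefore independent and uniform. Two secrets with equal traces at some $\mathbf b-i$ are either both hidden or both known. Adding the same constant to all hidden secrets thus preserves their conditional law and every visible difference. Hence each hidden secret is uniform given $S_{\mathbf b}$. ∎

**Targets.** The sources are now fixed. Every choice of one secret $X_\ell$ from each level defines a target
$$T=(X_\ell)_{\ell\in\mathcal L}\in\mathbb Z_k^{\mathcal L}.$$
A collection of size $\ell$, $\ell+1$ or $\ell+2$ knows all secrets of the lower levels and receives no data from the higher ones. For any two such collections $\mathbf e$ and $\mathbf e'$, independence of the levels gives
$$\langle f(\mathbf e)-f(\mathbf e')\rangle=H(X_\ell\mid S_{\mathbf e'})-H(X_\ell\mid S_{\mathbf e}).\tag{7}$$

### 4.3 The theorem

Let a PID satisfy SCR and have negativity at most $\nu<\infty$ on all distributions with at most $n$ sources. For targets with values in $\mathbb Z_k^{\mathcal L}$, replace $\Pi(f;T)$ by the average of $\Pi(f;T+x)$ over $x\in\mathbb Z_k^{\mathcal L}$. This preserves the consistency equations and (1). It also preserves the bound $\nu$, since negativity is convex in the atoms. We may thus assume that the atoms are invariant under translations of the target. Fix $M$ so large that
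$$2^n(n\log k+2\nu)\,M^{-1/2}\le1.$$

When the secrets chosen at all levels other than $\ell$ are held fixed, we write $\langle\cdot\rangle_X$ for the bracket with $X_\ell=X$. The source chain rule enters only through the next lemma.

**Lemma 4.3 (Exchanging secrets).** *Let $\mathbf c\in C$. Then $\langle\Delta_{\mathbf c}\rangle_{W_Z}$ depends on $Z$ only through $Z|\mathbf c$. Moreover, for a random labeling $\omega$,*
$$\Big|\frac1M\sum_{r=1}^M\langle\Delta_{\mathbf c}\rangle_{V_r}-\mathbb E_\omega\langle\Delta_{\mathbf c}\rangle_{W_{Z(\omega)}}\Big|\le1 .$$

*Proof.* The deficit $\Delta_{\mathbf c}(f)$ vanishes if $f(\mathbf c)=1$ and otherwise depends only on $f_{\mathbf c}$. By (1),
$$\langle\Delta_{\mathbf c}\rangle_X=\sum_zp(z)\,\Phi_X(z),$$
where $\Phi_X(z)$ is a fixed linear combination, with coefficients in $[0,1]$, of the atoms under $p(\cdot\mid S_{\mathbf c}=z)$. These atoms sum to at most $n\log k$ and have negativity at most $\nu$. Hence $|\Phi_X(z)|\le n\log k+2\nu$.

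The value $z$ determines all traces at $\mathbf c$, and given $z$, secrets with the same trace differ by a constant. Their conditional distributions of sources and target therefore differ only by a translation of the target. So $\Phi_X(z)=\Phi(z,J)$ depends on $X$ only through its trace $J$. This proves the first assertion. The function $\Phi(z,J)$ is defined for every $J\subseteq[n]\setminus\mathbf c$, since every such $J$ is the trace of some $Z$.

Let $P$ be the law of $Z(\omega)|\mathbf c$, and let $\hat P$ be the empirical distribution of the $M$ traces $Z(\omega_r)|\mathbf c$. The difference to be bounded equals
$$\mathbb E\sum_J\big(\hat P(J)-P(J)\big)\,\Phi(S_{\mathbf c},J).$$
There are at most $2^n$ sets $J$, and $\mathbb E|\hat P(J)-P(J)|\le M^{-1/2}$ for each. The choice of $M$ gives the bound. ∎

**Theorem 4.4 (The price of the source chain rule).** *There is an absolute constant $\gamma>0$ such that*
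$$\gamma\,n\log n\le\nu_n\le n\log n+1\qquad\text{for all }n\ge3 .$$

*Proof.* The upper bound is Theorem 3.4. By Example 2.4, it suffices to prove the lower bound for large $n$, for a PID as above.

*Step 1: a random target and test.* Independently for each level $\ell$, we choose a secret $X_\ell$ and a function $\Psi_\ell$ on $\mathcal B_n$ in one of three ways, each with probability $1/3$.

1. Choose $r\in[M]$ uniformly, and put
$$X_\ell=V_r,\qquad\Psi_\ell=\Gamma-\frac1Q\sum_{\mathbf c\in C}\Delta_{\mathbf c}.$$
2. Let $Z$ contain each member of $\Lambda_{\ell+1}$ independently with probability $\rho$, and put
$$X_\ell=W_Z,\qquad\Psi_\ell=\frac\alpha Q\sum_{\mathbf c\in C}\big(\Delta_{\mathbf c}-d_{\mathbf c,Z|\mathbf c}\big).$$
3. Draw a random labeling $\omega$, and put
$$X_\ell=W_{Z(\omega)},\qquad\Psi_\ell=\frac1Q\sum_{\mathbf c\in C:\ \chi_\omega(\mathbf c)\text{ heavy}}\Delta_{\mathbf c}.$$

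These choices are not part of the distribution being decomposed. Each outcome specifies one distribution of sources and target, together with one function $\Psi:=\sum_\ell\Psi_\ell$. By Lemma 4.1 and the definition of the deficit, $\Psi\ge0$. Applying (2) to each outcome gives
$$\sum_{\ell\in\mathcal L}\mathbb E\langle\Psi_\ell\rangle\ge-\nu\;\mathbb E\max_f\Psi(f).\tag{8}$$

*Step 2: each level contributes at most $-\frac17\log k$.* Fix $\ell$ and condition on the choices at all other levels. For $\mathbf c\in C$, fact (∗) and the first assertion of Lemma 4.3 give
$$\alpha\,\mathbb E_Z\langle\Delta_{\mathbf c}\rangle_{W_Z}=\mathbb E_\omega\Big[\mathbf 1\{\chi_\omega(\mathbf c)\text{ light}\}\,\langle\Delta_{\mathbf c}\rangle_{W_{Z(\omega)}}\Big].$$
The deficit terms of choices 2 and 3 thus combine to $\mathbb E_\omega\langle\Delta_{\mathbf c}\rangle_{W_{Z(\omega)}}$. By Lemma 4.3, they cancel the deficit term of choice 1 up to an error of one. Hence
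$$3\,\mathbb E\langle\Psi_\ell\rangle\le1+\frac1M\sum_r\langle\Gamma\rangle_{V_r}-\frac\alpha Q\sum_{\mathbf c\in C}\mathbb E_Z\langle d_{\mathbf c,Z|\mathbf c}\rangle_{W_Z}.\tag{9}$$

The remaining brackets are determined by the consistency equations. Collections of size $\ell+2$ know every secret of the level, and $\langle1\rangle=I([n];T)\le n\log k$. So (7) and Lemma 4.2 give
$$\langle\Gamma\rangle_{V_r}\le16\cdot2+3+2n^{-1/4}\log k+n^{-1/2}\log k\le36 .$$
They also give, whenever $J=Z|\mathbf c$ is large,
$$\langle d_{\mathbf c,J}\rangle_{W_Z}=(1-|J|/m)\log k .$$
The size $|J|$ is binomial with mean $\rho m\to\infty$, so $J$ is large with probability $1-o(1)$. Moreover, $\mathbb E|J|/m=\rho\to0$, $\alpha\to1$ and $|C|\ge Q/2$. The right-hand side of (9) is therefore at most $37-(\frac12-o(1))\log k$. For large $n$,
$$\mathbb E\langle\Psi_\ell\rangle\le-\tfrac17\log k.\tag{10}$$

*Step 3: the tests have a bounded sum.* We show that, for all $f\in\mathcal B_n$,
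$$\Psi_\ell(f)\le19(\mu_{\ell+4}-\mu_{\ell-2})+\varepsilon_\ell,\tag{11}$$
where $\varepsilon_\ell\ge0$ does not depend on $f$ and $\mathbb E\,\varepsilon_\ell=o(1/n)$.

In choice 1, $\Psi_\ell\le\Gamma\le19(\mu_{\ell+2}-\mu_\ell)+n^{-3/2}$. In choice 3, (3) gives $\Psi_\ell\le\mu_{\ell+1}-\mu_\ell$.

In choice 2, (3) shows that, whether or not $J$ is large,
$$\Delta_{\mathbf c}-d_{\mathbf c,J}\le(U_1f-f)(\mathbf c)+\frac2{\rho m}\sum_{j\in J}\big(f(\mathbf c+j)-f(\mathbf c)\big).$$
Let $\mathbf e_0\subset\dots\subset\mathbf e_n$ be a uniformly random maximal chain of collections. Extending the sum from $C$ to $\Lambda_\ell$, and then using monotonicity, we find
$$\begin{aligned}\Psi_\ell&\le\mu_{\ell+1}-\mu_\ell+\frac2\rho\,\mathbb E_{\mathbf e}\Big[\mathbf 1_Z(\mathbf e_{\ell+1})\big(f(\mathbf e_{\ell+1})-f(\mathbf e_\ell)\big)\Big]\\
&\le\mu_{\ell+1}-\mu_\ell+\frac2\rho\,\mathbb E_{\mathbf e}\Big[\mathbf 1_Z(\mathbf e_{\ell+1})\big(f(\mathbf e_{\ell+4})-f(\mathbf e_{\ell-2})\big)\Big]\\
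&\le3(\mu_{\ell+4}-\mu_{\ell-2})+\varepsilon_\ell,\end{aligned}$$
where
$$\varepsilon_\ell:=2\sum_{j\in\{\ell-2,\,\ell+4\}}\mathbb E_{\mathbf e}\big|\rho^{-1}\Pr(\mathbf e_{\ell+1}\in Z\mid\mathbf e_j)-1\big|.$$
For either value of $j$, the collection $\mathbf e_{\ell+1}$ is uniform, given $\mathbf e_j$, on at least $\binom m3$ possibilities. Each lies in $Z$ independently with probability $\rho$. Bounding the mean deviation by the standard deviation gives
$$\mathbb E_Z\,\varepsilon_\ell\le4\Big(\rho\tbinom m3\Big)^{-1/2}=O(n^{-21/16}).$$
This proves (11).

The levels are three apart, so each increment $\mu_{j+1}-\mu_j$ occurs in (11) for at most two levels. Hence $\mathbb E\max_f\Psi(f)\le38+o(1)\le39$. Together with (8) and (10), this yields
$$\nu\ge\frac{|\mathcal L|\log k}{273}.$$
Since $|\mathcal L|\log k=(1+o(1))\,n\log n/96$, the theorem follows. ∎

## 5 Relation to other measures and to the target chain rule

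None of the three measures shown in [1] to satisfy SCR has bounded negativity. Nor can an additive PID that satisfies the rule. Here *additive* means that the atoms add up when independent systems are combined source by source and target by target [14].

**Proposition 5.1.** *The negativity is unbounded in each of the following cases:*

*(i) for $I_\cap^{\rm sx}$, $R_{\min}$ and $I_\cap^\wedge$, with two sources;*

*(ii) for every additive PID that satisfies SCR, with at most three sources.*

*Proof.* (i) Let $S_1$ and $T$ be independent and uniform on $q$ values, and let $S_2=T$. The redundancy is $\log q$ for $R_{\min}$ and $\log\frac{q^2}{2q-1}$ for $I_\cap^{\rm sx}$. Since $I(S_1;T)=0$, the unique information of $S_1$ is minus this amount.

For $I_\cap^\wedge$, take $j$ independent copies of $(S_1,S_2,T)$ from Example 2.4. The all-ones value of the first source is compatible with every value of the second, so the common part is constant. The redundancy is zero and the synergy is below $-0.12j$.

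(ii) By Example 2.4, some distribution with at most three sources has a negative atom. Taking $j$ independent copies multiplies it by $j$. ∎

The target chain rule requires
$$I_\cap(\,\cdot\,;T_1,T_2)=I_\cap(\,\cdot\,;T_1)+I_\cap(\,\cdot\,;T_2\mid T_1).$$
Matthias et al. [6] showed that it conflicts with local positivity if redundancy is unchanged when $T_1$ and $T_2$ are swapped. Applied to strings, their argument shows that this conflict has an infinite price.

Let $S_1$ and $S_2$ be independent uniform strings of $j$ bits, let $X=S_1\oplus S_2$, and suppose that the negativity for two sources never exceeds $\nu$. Every redundancy is then at least $-\nu$, at least the co-information minus $\nu$, and at most either source's information plus $\nu$. Expanding the redundancy about $(S_1,X)$ gives at most $2\nu$. Expanding that about $(X,S_1)$ gives at least $j-2\nu$. So $\nu\ge j/4$ for every $j$. Both chain rules exclude local positivity, but in this symmetric form the target chain rule also excludes bounded negativity.

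## 6 Discussion

**What bounded negativity offers.** For $I_\cap^{\rm J}$, every sum of distinct atoms is at least $-\log(2\phi_n)$. Each inequality that follows from local positivity by summing atoms, such as the monotonicity of redundancy, thus holds up to this constant. Suppose that each source and the target is a block of symbols from an arbitrary process with finite alphabets. For fixed $n$, the negativity per symbol tends to zero as the blocks grow, while SCR holds exactly at every block length.

**What it costs.** By Proposition 5.1, additivity has to be given up. In addition, $I_\cap^{\rm J}(\mathbf a_1,\dots,\mathbf a_m;T)$ may depend on sources outside its arguments. Definition 2.1 permits this, as does the framework of [1, 6].

This dependence is not needed for a finite bound. Consider the redundancy $\mathbb E\min_j\iota(\mathbf a_j)$, with the minimum taken over the inclusion-minimal arguments. It involves only its own arguments, and it satisfies SCR because $\tilde\iota(\mathbf a)=\iota(\mathbf a\cup\mathbf c)-\iota(\mathbf c)$. Since $0\le\iota^-\le D(\emptyset)$, it differs from $I_\cap^{\rm J}$ by at most $\log(2\phi_n)$. Möbius inversion then bounds its negativity by a function of $n$ alone, although we do not obtain the order $n\log n$ for it. By the law of large numbers, on many independent copies both measures converge, per copy, to the minimum mutual information $\min_jI(\mathbf a_j;T)$ [15].

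**What remains open.** The constant $\gamma$ obtained here is small, and the counterexamples have very large source alphabets. For three sources we know only that $0.04\le\nu_3<4.71$. The exact value of $\nu_3$, the leading constant of $\nu_n$, and the price under a restriction on the alphabets are not determined by our results. We also do not propose an interpretation of the negative atoms that remain.

## 7 Conclusion

The source chain rule forces negative atoms, but the amount it forces does not grow with the information in the system. For finite alphabets and $n\ge3$ sources, a worst-case negativity of order $n\log n$ bits is both necessary and sufficient. The Jordan redundancy attains this order.

## Use of AI tools

The text and the proofs were produced by a large language model. No computer calculations were used.
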